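# Sharp Bounds for Residual-Based Stopping Criteria in High-Order Finite Element Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, de Sturler, and Warburton stop the conjugate gradient algorithm once the linear system residual is at most $\tau$ times an indicator built from its element and jump parts. For the planar Poisson problem with mesh size $h$ and degree $N$, they proved reliability with a factor $\tau N^{2+\varepsilon}/h$. We study this criterion for Gauss–Legendre–Lobatto elements on quasi-uniform affine quadrilateral and hexahedral meshes. Firstly, we lower the factor to $\tau N/h$ and allow piecewise constant coefficients, which enter the constant only through a weighted Friedrichs inequality. The factor is sharp: on uniform meshes of the square or cube, with $N\ge2$ and $h/N$ small, the conjugate gradient algorithm started from zero attains it for a suitable load. Secondly, we give a counterexample to the efficiency bound with factor $N^{3/2}$ stated for the same criterion. In two dimensions, with constant coefficient and piecewise polynomial Neumann data, an unassembled form of the indicator keeps the reliability bound and is efficient with the sharp factor $N^{3/4}$.

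## 1. Introduction

A finite element solution computed by an iterative solver carries a discretization error and an algebraic error. Only the second decreases during the iteration, so the solver should stop soon after it falls below the first. A stopping criterion is reliable if it does not stop much earlier than this, and efficient if it does not stop much later. This paper concerns the conjugate gradient algorithm (CG) for high-order discretizations of the Poisson problem, with mesh size $h$ and degree $N$.

Many criteria compare estimates of the two errors [1, 2, 18]. The algebraic error is commonly estimated from additional CG steps, following Hestenes and Stiefel [11]. For the discretization error, Bernardi [4] and Melenk and Wohlmuth [14] analyzed residual estimators of high order, whose upper and lower bounds differ by a power of $N$. Papež and Strakoš [17] discuss the use of residual estimators at inexact solutions. Equilibrated fluxes give estimates that are uniform in $N$ [6] and lead to safe stopping criteria [16], but they require the solution of local problems.

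Guo, de Sturler, and Warburton [10] proposed a criterion that needs neither extra steps nor local problems. They split the linear system residual into element and jump parts, $\mathbf r=\mathbf R+\mathbf F$, and stop when $\|\mathbf r\|\le\tau(\|\mathbf R\|+\|\mathbf F\|)$. Let $u$ be the exact solution and $u_h$ the Galerkin solution. For a constant coefficient and quasi-uniform affine quadrilaterals, their main theorem [10, Theorem 3.2] states that an accepted iterate $w_h$ satisfies

$$
\|\nabla(u_h-w_h)\|\le \tau C(\varepsilon)\frac{N^{2+\varepsilon}}{h}\Big(\|\nabla(u-w_h)\|+\sum_K\frac{h_K}{N^{3/2-3\varepsilon}}\|f-f_{h,K}\|_K\Big),\tag{1.1}
$$

where $f_{h,K}$ is the projection of the load onto degree $N-1$. They remark that the analysis is not sharp, and their experiments show no dependence on $h$ or $N$. We know of no better bound for this criterion.

We make two contributions. Firstly, we replace $N^{2+\varepsilon}/h$ by $N/h$, with a smaller data term, in two and three dimensions (Theorem 3.1). The theorem also covers the weighted criterion of [10] for piecewise constant coefficients, which was not analyzed there. Theorem 4.1 gives a matching lower bound along an actual CG iteration, so the dependence on $N/h$ is present in the worst case. The main step is a bound of the indicator by the error that loses no power of $N$ (Proposition 3.2). As in Verfürth's bubble function technique [21], we test the element residual with functions vanishing on the element boundary. We choose them so that their $L^2$ projections have prescribed boundary values, and the linear system residual controls what remains.

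Secondly, we show that the efficiency statement [10, Theorem 3.3] does not hold, because assembly can cancel the whole indicator. In two dimensions, with constant coefficient and piecewise polynomial Neumann data, taking norms before assembly repairs it. The efficiency factor is then $N^{3/4}$, which is again sharp (Theorem 3.5 and Proposition 4.2).

Section 2 fixes the setting, section 3 proves the upper bounds, and section 4 constructs the examples. Section 5 concludes, and Appendix A contains the supporting lemmas.

We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, and omit $D$ when it is clear. Vectors carry the Euclidean norm. The relation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on the mesh constants $\sigma_1,\sigma_2$ below, and $a\simeq b$ means $a\lesssim b\lesssim a$. Constants $c_\Omega,C_\Omega$ may also depend on the domain and its Dirichlet boundary.

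## 2. Formulation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope. Given $f\in L^2(\Omega)$ and $g\in L^2(\Gamma_N)$, let $u\in H^1_{0,\Gamma_D}(\Omega)$ solve

$$
a(u,v):=(\kappa\nabla u,\nabla v)=(f,v)+(g,v)_{\Gamma_N}\qquad\forall v\in H^1_{0,\Gamma_D}(\Omega).
$$

The following assumption is in force throughout.

**Assumption 2.1.** The mesh $\mathcal T_h$ is conforming and consists of affine images of $\widehat K=(-1,1)^d$. The element diameters $h_K$, the inscribed ball diameters $\rho_K$, and $h=\max h_K$ satisfy $h/h_K\le\sigma_1$ and $h_K/\rho_K\le\sigma_2$. The boundary $\Gamma_D$ is a nonempty union of faces (edges if $d=2$). The coefficient equals a constant $\kappa_K>0$ on each element.

Let $\|v\|_E=a(v,v)^{1/2}$, and let $P_\kappa$ be the best constant in the weighted Friedrichs inequality

$$
\|\kappa^{1/2}v\|\le P_\kappa\|v\|_E\qquad\forall v\in H^1_{0,\Gamma_D}(\Omega).
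$$

For $N\ge1$, let $\mathbb Q_N(K)$ be the mapped polynomials of degree at most $N$ in each variable, and let $\mathcal V_{h,N}\subset H^1_{0,\Gamma_D}(\Omega)$ be the corresponding finite element space. Its Lagrange basis $\{\phi_n\}$ at the Gauss–Legendre–Lobatto (GLL) nodes $x_n$ gives the linear system $\mathbf A\mathbf x=\mathbf b$ for the Galerkin solution $u_h$. For a polynomial $v$ on an interval, face, or element, $|v|_N$ is the Euclidean norm of its values at the GLL nodes there.

For $w_h\in\mathcal V_{h,N}$ set $e=u-w_h$, $e_{\rm dis}=u-u_h$, and $e_{\rm alg}=u_h-w_h$. Then

$$
\|e\|_E^2=\|e_{\rm dis}\|_E^2+\|e_{\rm alg}\|_E^2.\tag{2.1}
$$

Let $\Pi_K$ and $\Pi_\ell$ be the $L^2$ projections onto $\mathbb Q_N$ on an element $K$ and a face $\ell$. We abbreviate

$$
s=\frac hN,\qquad \Lambda=(1+\log N)^{1/2},\qquad 
\operatorname{osc}_K=\frac{h_K}{N\kappa_K^{1/2}}\|f-\Pi_Kf\|_K,\qquad \operatorname{osc}^2=\sum_K\operatorname{osc}_K^2 .
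$$

### 2.1. The criterion derived from the residual

Let $\mathcal E$ be the set of faces not contained in $\Gamma_D$. The element residual of $w_h$ is $r_E=f+\kappa_K\Delta w_h$ on $K$. On an interior face, the jump residual $r_J$ is minus the sum of the two outward fluxes $\kappa\partial_nw_h$. On a Neumann face it is $g-\kappa\partial_nw_h$. Integration by parts gives

$$
a(e,v)=\sum_K(r_E,v)_K+\sum_{\ell\in\mathcal E}(r_J,v)_\ell\qquad\forall v\in H^1_{0,\Gamma_D}(\Omega).\tag{2.2}
$$

The linear system residual has entries $\mathbf r_n=a(e,\phi_n)$. Hence $\mathbf r=\mathbf R+\mathbf F$, where

$$
\mathbf R_n=\sum_K(r_E,\phi_n)_K,\qquad \mathbf F_n=\sum_{\ell\in\mathcal E}(r_J,\phi_n)_\ell .
$$

These vectors are assembled from local vectors $\mathbf R_K$ and $\mathbf F_\ell$. The local vectors hold the moments of $r_E$ and $r_J$ against all Lagrange polynomials of $K$ and $\ell$, including those at Dirichlet nodes.

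Let $\kappa_n=\max\{\kappa_K:x_n\in\overline K\}$ and $\|\mathbf y\|_{\mathbf w}^2=\sum_n\mathbf y_n^2/\kappa_n$. The criterion of [10] is

$$
\|\mathbf r\|_{\mathbf w}\le\tau\,\eta_{\rm RF}(w_h),\qquad \eta_{\rm RF}(w_h)=\|\mathbf R\|_{\mathbf w}+\|\mathbf F\|_{\mathbf w}.\tag{2.3}
$$

For $\kappa=1$ it is the unweighted criterion of the introduction.

## 3. Reliability and efficiency of the criteria

### 3.1. Reliability

We begin with the main theorem.

**Theorem 3.1.** Let Assumption 2.1 hold and let $\tau>0$. If $w_h\in\mathcal V_{h,N}$ satisfies (2.3), then

$$
\|e_{\rm alg}\|_E\lesssim\tau N\Big(1+\frac{P_\kappa}{h}\Big)\big(\|e\|_E+\operatorname{osc}\big).\tag{3.1}
$$

In particular, for $\kappa=1$,

$$
\|\nabla(u_h-w_h)\|\le C_\Omega\,\tau\,\frac Nh\,\big(\|\nabla(u-w_h)\|+\operatorname{osc}\big).\tag{3.2}
$$

The proof rests on the following estimate of the indicator.

**Proposition 3.2.** There is a constant $C_1=C_1(\sigma_1,\sigma_2)$ such that every $w_h\in\mathcal V_{h,N}$ satisfies

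$$
\eta_{\rm RF}(w_h)\le C_1\Big(s^{d/2-1}\big(\|e\|_E+\operatorname{osc}\big)+\Lambda\|\mathbf r\|_{\mathbf w}\Big).\tag{3.3}
$$

*Proof.* Fix $K$ and let $v\in\mathbb Q_N(K)$ have the nodal values $\mathbf R_K$. Lemma A.3 provides $\tilde v\in H^1_0(K)$ with

$$
\Pi_K\tilde v=v\ \text{ on }\partial K,\qquad \|\nabla\tilde v\|_K\lesssim s^{d/2-1}\|\mathbf R_K\|,\qquad |\Pi_K\tilde v|_N\lesssim\Lambda\|\mathbf R_K\|.
$$

The element is affine, so $\Delta w_h\in\mathbb Q_N(K)$. By (2.2),

$$
\|\mathbf R_K\|^2=(r_E,v)_K=(r_E,v-\Pi_K\tilde v)_K+a(e,\tilde v)-(f-\Pi_Kf,\tilde v-\Pi_K\tilde v)_K .
$$

Let $\mathbf r_K^\circ$ be the restriction of $\mathbf r$ to the nodes interior to $K$. The polynomial $v-\Pi_K\tilde v$ is a combination of the basis functions of these nodes, for which $(r_E,\phi_n)_K=\mathbf r_n$. The first term is therefore at most $C\Lambda\|\mathbf r_K^\circ\|\|\mathbf R_K\|$. We apply the Cauchy–Schwarz inequality to the other two terms, and (A.4) to the last, to obtain

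$$
\kappa_K^{-1/2}\|\mathbf R_K\|\lesssim s^{d/2-1}\big(\kappa_K^{1/2}\|\nabla e\|_K+\operatorname{osc}_K\big)+\Lambda\kappa_K^{-1/2}\|\mathbf r_K^\circ\|.\tag{3.4}
$$

Each node lies in boundedly many elements. Moreover, $\kappa_n\ge\kappa_K$ at the nodes of $K$, with equality at interior nodes. Squaring and summing (3.4) thus bounds $\|\mathbf R\|_{\mathbf w}$ as required. Finally, $\eta_{\rm RF}\le2\|\mathbf R\|_{\mathbf w}+\|\mathbf r\|_{\mathbf w}$. ∎

*Proof of Theorem 3.1.* If $C_1\tau\Lambda\le1/2$, then (2.3) and (3.3) give

$$
\|\mathbf r\|_{\mathbf w}\le2C_1\tau s^{d/2-1}\big(\|e\|_E+\operatorname{osc}\big).
$$

Lemma A.1 states that $\|e_{\rm alg}\|_E\lesssim s^{-d/2}(h+P_\kappa)\|\mathbf r\|_{\mathbf w}$, and (3.1) follows. If $C_1\tau\Lambda>1/2$, then (2.1) and $\Lambda\le N$ give $\|e_{\rm alg}\|_E\le\|e\|_E\le2C_1\tau N\|e\|_E$. For (3.2), use $h\le\operatorname{diam}\Omega$. ∎

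The coefficient enters the constant in (3.1) only through $P_\kappa$. Suppose that $\kappa=\kappa_0$ on fixed interior Lipschitz inclusions and $\kappa=1$ on their connected complement. Then $P_\kappa$ stays bounded as $\kappa_0\to0$, but grows like $\kappa_0^{1/2}$ as $\kappa_0\to\infty$. This is consistent with the experiments in [10], where the criterion works for $\kappa_0=10^{-6}$ and stops too early for $\kappa_0=10^6$.

Like (1.1), the bound (3.2) says nothing beyond (2.1) once its factor exceeds one. On convex polygons we can replace the total error by the discretization error, under a restriction on $\tau$ that does not involve $h$.

**Corollary 3.3.** Let $d=2$, $\kappa=1$, $\Gamma_D=\partial\Omega$, and let $\Omega$ be convex. There is $c_\Omega>0$ such that (2.3) with $\tau\le c_\Omega/N$ implies

$$
\|e_{\rm alg}\|_E\le C_\Omega\,\tau\frac Nh\big(\|e_{\rm dis}\|_E+\operatorname{osc}\big).
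$$

*Proof.* Here $\mathbf F=\mathbf F(w_h)$ is linear in $w_h$ and independent of $f$. Proposition 3.2 at $u_h$ gives $\|\mathbf F(u_h)\|\lesssim\|e_{\rm dis}\|_E+\operatorname{osc}$.

Let $f_*\in\mathcal V_{h,N}$ have the load vector $\mathbf r$. By (A.1) and (A.2), the eigenvalues of the mass matrix are $\gtrsim h^2N^{-4}$, so $\|f_*\|\lesssim N^2h^{-1}\|\mathbf r\|$. The Galerkin solution for $f_*$ is $e_{\rm alg}$. Its energy error is at most $C_\Omega s\|f_*\|$, by $H^2$ regularity and the approximation of $H^2\cap H^1_0$ functions to order $h/N$ in $H^1$ [3]. Proposition 3.2 for this problem gives $\|\mathbf F(e_{\rm alg})\|\le C_\Omega N\|\mathbf r\|$. Hence

$$
\|\mathbf r\|\le\tau\big(\|\mathbf r\|+2\|\mathbf F(w_h)\|\big)\le C_\Omega\tau\big(\|e_{\rm dis}\|_E+\operatorname{osc}+N\|\mathbf r\|\big).
$$

Absorb the last term and apply Lemma A.1. ∎

By Proposition 3.2, the factor $N/h$ comes from measuring $\mathbf r$ in the Euclidean norm, and not from the indicator. It disappears with the standard device of also monitoring the preconditioned residual, which preconditioned CG computes in any case.

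**Corollary 3.4.** Let $\mathbf B$ be symmetric, with $\mathbf y^T\mathbf A^{-1}\mathbf y\le\beta^2\,\mathbf y^T\mathbf B\mathbf y$ for all $\mathbf y$. If $\tau\le1/(2C_1)$ and

$$
\max\big\{\Lambda\|\mathbf r\|_{\mathbf w},\ s^{d/2-1}(\mathbf r^T\mathbf B\mathbf r)^{1/2}\big\}\le\tau\,\eta_{\rm RF}(w_h),
$$

then $\|e_{\rm alg}\|_E\le2C_1\beta\tau(\|e\|_E+\operatorname{osc})$. Here $C_1$ is independent of $h$, $N$, and $\kappa$.

*Proof.* By (3.3), $\eta_{\rm RF}\le2C_1s^{d/2-1}(\|e\|_E+\operatorname{osc})$. Now use $\|e_{\rm alg}\|_E^2=\mathbf r^T\mathbf A^{-1}\mathbf r$. ∎

### 3.2. Efficiency

The indicator $\eta_{\rm RF}(u_h)$ can vanish when $e_{\rm dis}\ne0$ and $\operatorname{osc}=0$; see subsection 4.2. We therefore use the unassembled indicator

$$
\widetilde\eta(w_h)=\Big(\sum_K\|\mathbf R_K\|^2+\sum_{\ell\in\mathcal E}\|\mathbf F_\ell\|^2\Big)^{1/2}.
$$

**Theorem 3.5.** Let Assumption 2.1 hold with $d=2$ and $\kappa=1$, and let $g$ be a polynomial of degree at most $N$ on each Neumann edge. Let $w_h\in\mathcal V_{h,N}$.

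(i) If $\|\mathbf r\|\le\tau\widetilde\eta(w_h)$, then (3.2) holds.

(ii) If $0<\nu<1$ and $\|e_{\rm alg}\|_E\le\nu\|e\|_E$, then

$$
\|\mathbf r\|\lesssim\nu\big(N^{3/4}\,\widetilde\eta(w_h)+N^{1/2}\operatorname{osc}\big).\tag{3.5}
$$

*Proof.* (i) It suffices to prove (3.3) for $\widetilde\eta$, since the proof of Theorem 3.1 then applies. The vectors $\mathbf R_K$ are bounded in (3.4). At nodes interior to an edge $\ell$, the entries of $\mathbf F_\ell$ are entries of $\mathbf F$, which is bounded in (3.3).

Now let $x_n$ be an endpoint of $\ell$. On each element adjacent to $\ell$, choose reference coordinates in which $\ell=\{y=1\}$ and $x_n=(1,1)$. With $\theta$ and $\chi$ from (A.6), let $\zeta=\theta(x)\chi(y)$ on these elements and $\zeta=0$ elsewhere. Then $\zeta\in H^1_{0,\Gamma_D}(\Omega)$ vanishes on all other edges, $\|\nabla\zeta\|\lesssim1$, and $\Pi_K\zeta=0$. Also, $\Pi_\ell\zeta$ is the Lagrange polynomial of $x_n$ on $\ell$. Since $r_J$ has degree at most $N$, (2.2) gives

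$$
(\mathbf F_\ell)_n=(r_J,\zeta)_\ell=a(e,\zeta)-\sum_K(f-\Pi_Kf,\zeta-\Pi_K\zeta)_K .
$$

By (A.4), this is bounded in modulus by $C\sum_{K:\,\ell\subset\partial K}(\|\nabla e\|_K+\operatorname{osc}_K)$. Squaring and summing proves the claim.

(ii) By (2.1) and Lemma A.6, there is $C_2=C_2(\sigma_1,\sigma_2)$ with

$$
\|e\|_E\le C_2\big(N^{1/4}\widetilde\eta(w_h)+\operatorname{osc}+N^{3/4}\|e_{\rm alg}\|_E\big).
$$

If $C_2\nu N^{3/4}\le1/2$, the last term can be absorbed. By (A.3), $\lambda_{\max}(\mathbf A)\lesssim N$, so $\|\mathbf r\|\lesssim N^{1/2}\nu\|e\|_E$ and (3.5) follows. Otherwise (3.5) follows from $\|\mathbf r\|\lesssim\widetilde\eta(w_h)$. ∎

## 4. Examples

The examples are analytic, and CG is understood in exact arithmetic. In all of them $\kappa=1$ and $\operatorname{osc}=0$.

### 4.1. Test problem 1: premature termination

**Theorem 4.1.** There are absolute constants $c,s_0>0$ with the following property. Let $\Omega=(0,1)^d$ be divided into $M^d$ equal cubes, with $M\ge2$ and $\Gamma_D=\partial\Omega$. Let $N\ge2$, $h/N\le s_0$, and $0<\tau<1$. Then there is a piecewise $\mathbb Q_N$ load $f$ for which unpreconditioned CG with zero initial guess first satisfies (2.3) at step one, and the iterate $u_h^1$ obeys

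$$
\|u_h-u_h^1\|_E\ge c\,\tau\frac Nh\,\|u-u_h\|_E>0 .
$$

*Proof.* Identify $v\in\mathcal V_{h,N}$ with its nodal vector $\mathbf v$, and write $\mathbf F(v)=\mathbf J\mathbf v$. Put

$$
q(v)=s^{d-1}\sum_{\ell\in\mathcal E}\|r_J(v)\|_\ell^2,\qquad \mu_*=Ns^{d-2},\qquad n_0=M^dN^{d-1}.
$$

The quadratic form $q$ has rank $\lesssim n_0$. By (A.3) and (A.4),

$$
\|\mathbf J\mathbf v\|^2\lesssim q(v)\lesssim\mu_*\,\mathbf v^T\mathbf A\mathbf v,\qquad \lambda_{\max}(\mathbf A)\lesssim\mu_* .\tag{4.1}
$$

*Step 1: an eigenvector whose jumps are seen by $\mathbf J$.* Consider the nodes on interior faces whose tangential indices all lie in $[N/4,3N/4]$. There are $\simeq n_0$ of them. The Lagrange polynomial of the GLL node $1$ has derivative $N(N+1)/4$ at that node. For such a node on a face $\ell$, this gives

$$
|\mathbf J_{nn}|=MN(N+1)\|\phi_n\|_\ell^2\simeq\mu_* .
$$

Let $\mathbf z_k$ be an orthonormal eigenbasis of $\mathbf A$, with eigenvalues $\mu_k$. The sum $\sum_k\|\mathbf J\mathbf z_k\|^2$ is the squared Frobenius norm of $\mathbf J$, so it is $\gtrsim n_0\mu_*^2$. On the other hand, (4.1) and the rank bound give, for any $\epsilon>0$,

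$$
\sum_kq(z_k)\lesssim n_0\mu_*^2,\qquad 
\sum_{\mu_k\le\epsilon\mu_*}\|\mathbf J\mathbf z_k\|^2\lesssim\sum_{\mu_k\le\epsilon\mu_*}q(z_k)\lesssim\epsilon\,n_0\mu_*^2 .
$$

For a small absolute $\epsilon$ we conclude that

$$
\sum_{\mu_k>\epsilon\mu_*}\|\mathbf J\mathbf z_k\|^2\gtrsim n_0\mu_*^2\gtrsim\sum_kq(z_k).
$$

Hence there is a unit eigenvector $\mathbf z$, with eigenvalue $\mu$, such that $\Phi=\|\mathbf J\mathbf z\|$ satisfies

$$
\mu\simeq\mu_*,\qquad 0<\Phi\lesssim\mu,\qquad q(z)\lesssim\Phi^2 .\tag{4.2}
$$

*Step 2: a load with Galerkin solution $z$.* Let $\{\Pi v\}$ be the mean, on a face, of the projections $\Pi_Kv$ from the two adjacent elements. Define a piecewise $\mathbb Q_N$ function $f_0$ by

$$
(f_0,v)=-\sum_K(\Delta z,v)_K-\sum_{\ell\in\mathcal E}(r_J(z),\{\Pi v\})_\ell\qquad\forall v\in L^2(\Omega),
$$

and let $u^{(0)}$ be the exact solution for this load. Then

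$$
a(u^{(0)}-z,v)=\sum_{\ell\in\mathcal E}(r_J(z),v-\{\Pi v\})_\ell\qquad\forall v\in H^1_0(\Omega).
$$

The right side vanishes on $\mathcal V_{h,N}$, so $z$ is the Galerkin solution. Since $r_J(z)\in\mathbb Q_N(\ell)$, each $\Pi_K$ on the right may be replaced by the projection in the normal variable alone. The first bound in (A.8), after scaling, and (4.2) yield

$$
\|u^{(0)}-z\|_E^2\lesssim s\sum_\ell\|r_J(z)\|_\ell^2\lesssim s^{2-d}\Phi^2 .\tag{4.3}
$$

This error is nonzero, because $z$ has nonzero flux jumps.

*Step 3: a smooth perturbation.* Let $u^{(1)}=\prod_jx_j(1-x_j)\in\mathcal V_{h,N}$ and

$$
f=f_0-t\,\Delta u^{(1)},\qquad t=\delta\tau\Phi s^{-d/2},
$$

where $\delta$ is a small absolute constant. Then $u_h=z+tu^{(1)}$ and $e_{\rm dis}=u^{(0)}-z$. The load vector is $\mathbf b=\mu\mathbf z+\mathbf p$, and (A.3) gives

$$
\|\mathbf p\|\lesssim ts^{d/2}=\delta\tau\Phi\lesssim\delta\mu .
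$$

At step zero, $\mathbf F=0$ and $\eta_{\rm RF}=\|\mathbf r\|>0$, so (2.3) fails. The first iterate is $\mathbf x_1=\mathbf b/\vartheta$, where $\vartheta=\mathbf b^T\mathbf A\mathbf b/\|\mathbf b\|^2$. We have

$$
\|(\mathbf A-\mu)\mathbf b\|=\|(\mathbf A-\mu)\mathbf p\|\lesssim\mu\|\mathbf p\|.
$$

For small $\delta$ it follows that $\|\mathbf b\|\ge\mu/2$, that $|\vartheta-\mu|\lesssim\|\mathbf p\|$, and that $\mu/2\le\vartheta\le3\mu/2$. The Rayleigh quotient $\vartheta$ minimizes $\lambda\mapsto\|(\mathbf A-\lambda)\mathbf b\|$, so the residual at step one satisfies

$$
\|\mathbf r\|=\vartheta^{-1}\|(\mathbf A-\vartheta)\mathbf b\|\lesssim\|\mathbf p\|\lesssim\delta\tau\Phi .
$$

By (4.1), $\eta_{\rm RF}(u_h^1)\ge\|\mathbf J\mathbf x_1\|\ge\frac23\Phi-C\|\mathbf p\|\ge\frac12\Phi$. We fix $\delta$ so small that (2.3) holds at step one.

Finally, $\mathbf z-\mathbf x_1=((\vartheta-\mu)\mathbf z-\mathbf p)/\vartheta$, which gives $\|z-u_h^1\|_E\lesssim\mu^{-1/2}\|\mathbf p\|\lesssim ts$. For $s\le s_0$ with $s_0$ small, (4.3) then implies

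$$
\|u_h-u_h^1\|_E\ge t\big(\|u^{(1)}\|_E-Cs\big)\gtrsim\tau\Phi s^{-d/2}\gtrsim\tau s^{-1}\|e_{\rm dis}\|_E .\qquad∎
$$

On these meshes, consider the supremum of $\|e_{\rm alg}\|_E/(\|e\|_E+\operatorname{osc})$ over all loads and accepted iterates. By (2.1) and Theorems 3.1 and 4.1, it has the exact order

$$
\min\{1,\ \tau N/h\}.
$$

For $d=2$, $\tau\le c_\Omega/N$, and $\operatorname{osc}=0$, Corollary 3.3 shows further that the worst quality ratio $\|e\|_E/\|e_{\rm dis}\|_E$ has the exact order $1+\tau N/h$.

### 4.2. Test problem 2: a vanishing indicator

Suppose that $f$ has degree at most $N-1$ on each element. Theorem 3.3 of [10] then asserts that $\|e_{\rm alg}\|_E\le\nu\|e\|_E$ implies

$$
\|\mathbf r\|\le C\nu(1-\nu^2)^{-1/2}N^{3/2}\,\eta_{\rm RF}(u_h).\tag{4.4}
$$

Divide $(0,1)^2$ into $M^2$ equal squares, let $\Gamma_D$ consist of the vertical sides, and let $g=0$. With $L_N$ the Legendre polynomial, define $u(x,y)=U(x)$ by $U(0)=0$ and

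$$
U'(x)=(-1)^{jN}L_N(2Mx-2j-1),\qquad j/M<x<(j+1)/M .
$$

Then $U'$ is continuous, $U(1)=0$, and $f=-U''$ has degree $N-1$ on each element. Orthogonality of $L_N$ gives $a(u,v)=0$ for all $v\in\mathcal V_{h,N}$, so $u_h=0$. At $u_h$ we have $\mathbf F=0$ and $\mathbf R=\mathbf r=0$, and the right side of (4.4) vanishes.

Every sufficiently small $w_h\neq0$ satisfies the hypothesis and has $\mathbf r\ne0$. Thus (4.4) fails for all $M$ and $N$, whatever the constant. The step of [10] that fails is the first inequality in its display (A.4), whose derivation represents the discontinuous element residual by one global nodal vector.

### 4.3. Test problem 3: late termination

**Proposition 4.2.** Let Assumption 2.1 hold with $d=2$ and $\kappa=1$. Let $g=0$, $N\ge2$, and $0<\nu<1$. There are a piecewise $\mathbb Q_N$ load and $w_h\in\mathcal V_{h,N}$ such that $\|e_{\rm alg}\|_E\le\nu\|e\|_E$ and

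$$
\|\mathbf r\|\gtrsim\min\{1,\nu N^{3/4}\}\,\widetilde\eta(w_h)>0 .
$$

*Proof.* Take an element $K$ with a Dirichlet edge, given by $y=1$ in reference coordinates. Let $b(x)=((1+x)/2)^{N-1}$. Let $f$ be the function in $\mathbb Q_N(K)$, extended by zero, for which

$$
(f,v)=\int_{-1}^1b(x)\,(\Pi_Kv)(x,1)\,dx\qquad\forall v\in L^2(\Omega).
$$

This vanishes on $\mathcal V_{h,N}$, so $u_h=0$. By (A.1), the GLL nodes and weights satisfy $\omega_i\lesssim N^{-3/2}(1+N(1-\xi_i))$. Using the exactness of the quadrature twice, we get

$$
\widetilde\eta(0)^2=\sum_i\omega_i^2b(\xi_i)^2\lesssim N^{-3/2}\int_{-1}^1\big(1+N(1-x)\big)b^2\,dx\lesssim N^{-5/2}.
$$

Next, test with $v=b_1(x)\psi_1(y)\in H^1_0(K)$, where $b_1=N(1-x)((1+x)/2)^N$ and $\psi_1$ is defined in (A.5). Both factors have squared norm $\lesssim N^{-1}$, and their derivatives have squared norm $\lesssim N$. Hence $\|\nabla v\|\lesssim1$, while $(f,v)=\int bb_1=2/(2N+1)$. Therefore

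$$
\|u\|_E\gtrsim N^{-1}\gtrsim N^{1/4}\,\widetilde\eta(0).
$$

By (A.1) and (A.2), the basis function with local index $(1,\lfloor N/2\rfloor)$ has squared energy norm $\gtrsim N$, since it rises from $0$ to $1$ over a reference distance $\simeq N^{-2}$. So $\lambda_{\max}(\mathbf A)\gtrsim N$. Let $w_h$ be a corresponding eigenfunction with $\|w_h\|_E=\nu\|u\|_E$. The hypothesis holds by (2.1), and $\|\mathbf r\|\gtrsim\nu N^{1/2}\|u\|_E$. Lemma A.6 gives $\widetilde\eta(w_h)\lesssim(N^{-1/4}+\nu N^{1/2})\|u\|_E$, which proves the claim. ∎

## 5. Conclusion

For a constant coefficient on quasi-uniform affine tensor-product meshes, the criterion of Guo, de Sturler, and Warburton has worst-case reliability factor $\min\{1,\tau N/h\}$. Monitoring the residual in the norm of a spectrally equivalent preconditioner, as in Corollary 3.4, makes reliability uniform in $h$ and $N$. The assembled indicator admits no efficiency bound of the form (4.4). In the planar setting of Theorem 3.5, the unassembled indicator is efficient with the sharp factor $N^{3/4}$. Simplicial elements, efficiency in three dimensions, and the subdomain-based criterion of [10] are not covered here.

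## Appendix A. Supporting lemmas

### A.1. Nodal norms and the algebraic error

Let $I=(-1,1)$. Let $\xi_i$, $\omega_i$, and $\varphi_i$, $0\le i\le N$, be the GLL nodes, weights, and Lagrange polynomials, with $\xi_N=1$. The quadrature is exact to degree $2N-1$. Set $\bar\imath=1+\min\{i,N-i\}$. We use the following known facts.

The weights satisfy [5, 7]

$$
\omega_i\simeq\bar\imath N^{-2}\simeq N^{-2}+N^{-1}(1-\xi_i^2)^{1/2},\qquad \xi_{i+1}-\xi_i\simeq\omega_i\simeq\omega_{i+1}.\tag{A.1}
$$

For a multi-index $\alpha$ put $\omega_\alpha=\prod_j\omega_{\alpha_j}$ and $\underline\omega_\alpha=\min_j\omega_{\alpha_j}$. For $v\in\mathbb Q_N(I^k)$, $1\le k\le3$, with nodal values $v_\alpha$,

$$
\|v\|^2\simeq\sum_\alpha\omega_\alpha v_\alpha^2,\qquad \|\nabla v\|^2\lesssim\sum_\alpha\omega_\alpha\underline\omega_\alpha^{-2}v_\alpha^2 .\tag{A.2}
$$

These are the tensor-product forms of the discrete norm equivalence [5] and of the inverse inequality [7, (4.4)]. Since $N^{-2}\lesssim\omega_i\lesssim N^{-1}$, scaling gives, for $v\in\mathbb Q_N(K)$ and a face $\ell$ of $K$,

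$$
\|v\|_K^2\lesssim s^d|v|_N^2,\qquad \|v\|_\ell^2\lesssim s^{d-1}|v|_N^2,\qquad \|\nabla v\|_K^2\lesssim Ns^{d-2}|v|_N^2 .\tag{A.3}
$$

We also use the Markov inequality $\|\nabla v\|\lesssim N^2\|v\|$ on $\mathbb Q_{3N}(I^k)$, and the estimates [5, 19]

$$
\|v\|_\ell^2\lesssim \frac{N^2}{h}\|v\|_K^2\quad(v\in\mathbb Q_N(K)),\qquad \|v-\Pi_Kv\|_K\lesssim s\|\nabla v\|_K\quad(v\in H^1(K)).\tag{A.4}
$$

Finally, the piecewise multilinear interpolant $\bar v$ of $v\in\mathbb Q_N(\widehat K)$ on the GLL grid satisfies $\|\bar v\|_{H^1}\simeq\|v\|_{H^1}$ [8].

For $d=2$ and $\kappa=1$, the next lemma is the known bound on $\lambda_{\min}(\mathbf A)$ [13], also used in [10].

**Lemma A.1.** Every $w_h\in\mathcal V_{h,N}$ satisfies $\|e_{\rm alg}\|_E\lesssim s^{-d/2}(h+P_\kappa)\|\mathbf r\|_{\mathbf w}$.

*Proof.* By (A.1), $\sum_i\omega_i^{-1/2}\lesssim N^{3/2}$. For $v\in\mathbb Q_N(\widehat K)$, Hölder's inequality and the embedding $H^1\subset L^6$ give

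$$
|v|_N^2\le\Big(\sum_\alpha\omega_\alpha v_\alpha^6\Big)^{1/3}\Big(\sum_\alpha\omega_\alpha^{-1/2}\Big)^{2/3}\lesssim N^d\|\bar v\|_{L^6}^2\lesssim N^d\|v\|_{H^1}^2 .
$$

Now let $v=e_{\rm alg}$. Scaling and summing, we find

$$
\sum_n\kappa_nv(x_n)^2\lesssim s^{-d}\sum_K\kappa_K\big(\|v\|_K^2+h^2\|\nabla v\|_K^2\big)\le s^{-d}(P_\kappa^2+h^2)\|v\|_E^2 .
$$

The claim follows from $\|v\|_E^2=\sum_n\mathbf r_nv(x_n)$ and the Cauchy–Schwarz inequality. ∎

### A.2. Test functions with prescribed projected trace

On reference domains we write $\Pi$ for the $L^2$ projection onto $\mathbb Q_N$. For integers $1\le m\le m_*:=\max\{1,\lfloor N/4\rfloor\}$, define

$$
p_m=\frac1{2m}\sum_{k=N-2m+1}^{N}L_k,\qquad \chi_m=\frac1{2m}\sum_{k=N+1}^{N+2m}L_k,\qquad \psi_m=p_m-\chi_m .\tag{A.5}
$$

Both $p_m$ and $\chi_m$ equal $1$ at $x=1$ and $0$ at $x=-1$. Thus $\psi_m\in H^1_0(I)$ and $\Pi\psi_m=p_m$. Whenever $N\lesssim\mu\lesssim N^2$, some admissible $m$ has $mN\simeq\mu$.

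**Lemma A.2.** We have $|p_m|\le1$ on $I$, and

$$
\|p_m\|^2+\|\chi_m\|^2\lesssim\frac1{mN},\qquad \|\psi_m'\|^2+\|(p_m-p_1)'\|^2\lesssim mN,\qquad |p_m|_N\lesssim\Lambda .
$$

*Proof.* All indices in (A.5) satisfy $k+1\simeq N$. The first two claims follow from $|L_k|\le1$, orthogonality, and $\|L_k\|^2=2/(2k+1)$.

Let $q=\sum_{k=k_0}^{k_1}c_kL_k$ be $\psi_m$ or $p_m-p_1$. Then $k_1-k_0<4m$ and $\sum|c_k|\le2$, and

$$
q'=\sum_{j<k_1}(2j+1)d_jL_j,\qquad d_j=\sum_{k>j,\ k-j\text{ odd}}c_k .
$$

Since $q(\pm1)=0$, the coefficients $c_k$ of each parity sum to zero, so $d_j=0$ for $j<k_0$. As $|d_j|\le2$, we get $\|q'\|^2=2\sum_j(2j+1)d_j^2\lesssim mN$.

Bernstein's inequality states that $L_k(x)^2\le2/(\pi k\sqrt{1-x^2})$ for $k\ge1$ [20, Theorem 7.3.3]. With $|L_k|\le1$ and (A.1), it gives $p_m(\xi_i)^2\lesssim1/\bar\imath$. Summing over $i$ proves the last claim. ∎

We also need

$$
\chi=\chi_{m_*},\qquad \theta=\varphi_N-\chi\in H^1_0(I).\tag{A.6}
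$$

These functions have degree at most $3N$ and satisfy $\Pi\chi=0$ and $\Pi\theta=\varphi_N$. By Lemma A.2, (A.1), and (A.2), $\|\chi\|+\|\theta\|\lesssim N^{-1}$. The Markov inequality then gives $\|\chi'\|+\|\theta'\|\lesssim N$.

**Lemma A.3.** For every $v\in\mathbb Q_N(K)$ there is $\tilde v\in H^1_0(K)$ with

$$
\Pi_K\tilde v=v\ \text{ on }\partial K,\qquad \|\nabla\tilde v\|_K\lesssim s^{d/2-1}|v|_N,\qquad |\Pi_K\tilde v|_N\lesssim\Lambda|v|_N .
$$

*Proof.* By scaling we may work on $\widehat K$, where the gradient bound reads $\|\nabla\tilde v\|^2\lesssim N^{2-d}|v|_N^2$. Interior nodal values of $v$ may be discarded. Group the boundary nodes by the open face, open edge, or vertex that contains them. There are at most $3^d-1$ groups, so by linearity and symmetry it suffices to treat

$$
v=\sum_{\alpha\in\{1,\dots,N-1\}^k}v_\alpha\varphi_\alpha(x')\prod_{j>k}\varphi_N(x_j),\qquad 0\le k\le d-1 .
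$$

Here $x'=(x_1,\dots,x_k)$ and $\varphi_\alpha(x')=\prod_{j\le k}\varphi_{\alpha_j}(x_j)$.

*Case $k=d-1$.* Choose $m(\alpha)$ with $m(\alpha)N\simeq1/\underline\omega_\alpha$, and set

$$
\tilde v=\sum_\alpha v_\alpha\varphi_\alpha(x')\,\psi_{m(\alpha)}(x_d)\in H^1_0(\widehat K).
$$

Then $\Pi\tilde v=\sum_\alpha v_\alpha\varphi_\alpha(x')p_{m(\alpha)}(x_d)$. This agrees with $v$ on $\partial\widehat K$, and

$$
|\Pi\tilde v|_N^2=\sum_\alpha v_\alpha^2\,|p_{m(\alpha)}|_N^2\lesssim\Lambda^2|v|_N^2 .
$$

Apply (A.2) in $x'$ for each fixed $x_d$, integrate in $x_d$, and use Lemma A.2:

$$
\|\nabla\tilde v\|^2\lesssim\sum_\alpha v_\alpha^2\,\omega_\alpha\Big(\|\psi_{m(\alpha)}'\|^2+\underline\omega_\alpha^{-2}\|\psi_{m(\alpha)}\|^2\Big)\lesssim\sum_\alpha v_\alpha^2\,\frac{\omega_\alpha}{\underline\omega_\alpha}.
$$

The last quotient is a product of $d-2$ weights, so it is $\lesssim N^{2-d}$.

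*Case $k\le d-2$.* Set $\tilde v=\sum_\alpha v_\alpha\varphi_\alpha(x')\prod_{j>k}\theta(x_j)\in H^1_0(\widehat K)$. Then $\Pi\tilde v=v$. By the Markov inequality and (A.2),

$$
\|\nabla\tilde v\|^2\lesssim N^4\|\tilde v\|^2\lesssim N^{4-k-2(d-k)}|v|_N^2\le N^{2-d}|v|_N^2 .\qquad∎
$$

### A.3. The unassembled indicator and the discretization error

For $z\in H^1(I)$ put $E_\pm z=(z-\Pi z)(\pm1)$. Then

$$
E_+z=\frac12\int_Iz'\,(L_N+L_{N+1})\,dx,\tag{A.7}
$$

and

$$
|E_\pm z|^2\lesssim N^{-1}\|z'\|^2,\qquad |E_\pm z|^2\lesssim\|z\|\,\|z'\|.\tag{A.8}
$$

The identity and the first bound are from [12, Lemma 3.5], and the second bound is from [9, Lemma 4.1]. The derivations are reproduced in [15, section 1.1].

**Lemma A.4.** Let $z\in H^1(I)$, $\mu\ge N$, and $B^2=\mu\|z\|^2+\mu^{-1}\|z'\|^2$. Then $|\Pi z|_N^2\lesssim N\mu^{-1/2}B^2$.

*Proof.* For $\mu>N^2$ this follows from $|\Pi z|_N^2\lesssim N^2\|z\|^2$. Let $\mu\le N^2$, and for admissible $m$ define

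$$
z_m(x)=\Pi z(x)+(E_+z)\,p_m(x)+(E_-z)\,p_m(-x).
$$

The difference $z-z_1$ vanishes at $\pm1$ and is orthogonal to polynomials of degree at most $N-2$. Hence $z_1'$ is the $L^2$ projection of $z'$ onto degree $N-1$, and $\|z_1'\|\le\|z'\|$.

Choose $m$ with $mN\simeq\mu$. By (A.8), $|E_\pm z|\lesssim B$, so Lemma A.2 gives $\|z_m\|\lesssim\mu^{-1/2}B$ and $\|z_m'\|\lesssim\mu^{1/2}B$. Thus

$$
\|z_m\|_{L^\infty}^2\lesssim\|z_m\|\,\|z_m\|_{H^1}\lesssim B^2 .
$$

Since $|p_m|\le1$, we also have $\|\Pi z\|_{L^\infty}\lesssim B$.

Let $J=N\mu^{-1/2}$. The nodes with $\bar\imath\le J$ contribute $\lesssim JB^2$ to $|\Pi z|_N^2$. The other nodes have $\omega_i\gtrsim JN^{-2}$, so by (A.2) they contribute $\lesssim N^2J^{-1}\|z\|^2\le JB^2$. ∎

**Lemma A.5.** Let $d=2$, let $v\in H^1(K)$, and let $\ell$ be an edge of $K$. Then

$$
\big|\Pi_\ell v-(\Pi_Kv)|_\ell\big|_N\lesssim N^{1/4}\|\nabla v\|_K .
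$$

*Proof.* Take $K=\widehat K$ and $\ell=\{y=1\}$. The polynomial to be estimated is $\Pi G$, where $G(x)=E_+v(x,\cdot)$. Expand $v=\sum_{k\ge0}c_k(x)v_k(y)$, with $c_k$ the $L^2$-normalized cosines $\cos(k\pi(x+1)/2)$. Then $G=\sum_k(E_+v_k)c_k$, and (A.8) gives

$$
\sum_k(N+k)|E_+v_k|^2\lesssim\sum_k\big(\|v_k'\|^2+k^2\|v_k\|^2\big)\lesssim\|\nabla v\|^2 .
$$

For $j\ge0$ let $\mu_j=2^jN$, and let $G_j$ collect the terms with $\mu_j\le N+k<2\mu_j$. Then $\mu_j\|G_j\|^2+\mu_j^{-1}\|G_j'\|^2\lesssim\|\nabla v\|^2$. By Lemma A.4,

$$
|\Pi G|_N\le\sum_j|\Pi G_j|_N\lesssim\sum_jN^{1/2}\mu_j^{-1/4}\|\nabla v\|\lesssim N^{1/4}\|\nabla v\| .\qquad∎
$$

**Lemma A.6.** Under the assumptions of Theorem 3.5,

$$
\|e_{\rm dis}\|_E\lesssim N^{1/4}\,\widetilde\eta(u_h)+\operatorname{osc},\qquad |\widetilde\eta(w_h)-\widetilde\eta(u_h)|\lesssim N^{1/2}\|e_{\rm alg}\|_E .
$$

*Proof.* Let $v=e_{\rm dis}$. Define $v_h\in\mathcal V_{h,N}$ by giving each non-Dirichlet node the value of $\Pi_Kv$ from one element containing it. Galerkin orthogonality and (2.2), with the residuals of $u_h$, give

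$$
\|v\|_E^2=\sum_K(r_E,\Pi_Kv-v_h)_K+\sum_{\ell\in\mathcal E}(r_J,\Pi_\ell v-v_h)_\ell+\sum_K(f-\Pi_Kf,v-\Pi_Kv)_K .
$$

The last sum is $\lesssim\operatorname{osc}\|v\|_E$ by (A.4). The first two together are at most

$$
\widetilde\eta(u_h)\Big(\sum_K|\Pi_Kv-v_h|_N^2+\sum_{\ell\in\mathcal E}|\Pi_\ell v-v_h|_N^2\Big)^{1/2}.
$$

The nodal differences vanish at nodes interior to elements. At any other node $x_n$, the elements and edges containing $x_n$ form a connected chain of bounded length. Each difference there is thus a sum of boundedly many terms $\pm(\Pi_{\ell'}v-\Pi_{K'}v)(x_n)$ with $\ell'\subset\partial K'$. This includes Dirichlet nodes, where $v_h(x_n)=0=\Pi_{\ell'}v(x_n)$ for a Dirichlet edge $\ell'$. By Lemma A.5, the square root is $\lesssim N^{1/4}\|v\|_E$, which proves the first estimate.

For the second, let $z=e_{\rm alg}$ and $q\in\mathbb Q_N(K)$. By (A.3) and (A.4),

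$$
|(\nabla z,\nabla q)_K|+\sum_{\ell\subset\partial K}|(\partial_nz,q)_\ell|\lesssim N^{1/2}\|\nabla z\|_K\,|q|_N .
$$

Integration by parts gives the same bound for $|(\Delta z,q)_K|$. These bounds control the changes in $\mathbf F_\ell$ and $\mathbf R_K$ between $u_h$ and $w_h$. Summing their squares completes the proof. ∎
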